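# Universal Regularizers for Unsupervised Domain Adaptation: Two Unlabelled Target Points Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a regularizer for unsupervised domain adaptation (UDA) can be universal: never worse than empirical risk minimization (ERM), whatever the true model and the target domain, and sometimes better. We settle the question for linear prediction with Gaussian noise and bounded inputs. No universal regularizer exists with fewer than two unlabelled target points, which rules out the source-only gradient penalty. With two points one exists. It pulls the model towards a copy retrained on its own pseudo labels, with a strength set by the volume that the points span. With more points, a universal regularizer also attains the minimax rate of a learner that knows the target domain, over all sufficiently large parameter balls. Finally, we determine the largest possible improvement up to constants. On a spherical target in dimension $d$, removing a constant fraction of the ERM error requires order $\sqrt d$ unlabelled points, and this many suffice near the initialization.

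## 1 Introduction

A UDA algorithm receives labelled data from a source domain and unlabelled data from a target domain. Without target labels, its user cannot check directly whether adaptation has helped. A technique guaranteed not to hurt would therefore be valuable.

Wang & Mao (2023) ask what the unlabelled target sample contributes, and derive two techniques from their information-theoretic bounds. The first penalizes the gradient norm. It needs no target data, and they propose it as a universal regularizer. The second penalizes $\|W-\widetilde W\|^2$, where the auxiliary model $\widetilde W$ is trained on pseudo labels. An upper bound, however, cannot show that one algorithm beats another on every target domain.

We compare the risks themselves, for a linear prediction head under arbitrary covariate shift. The first technique turns out not to be universal. A suitably weighted form of the second is universal as soon as two unlabelled points are available. Its shape is partly forced: with two points, every universal regularizer must preserve the pseudo labels and alter only the part of the model that these points do not see.

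The obstacle is that Stein shrinkage needs knowledge of the loss. Here the loss is determined by the target second-moment matrix, which two points cannot estimate. We avoid estimating it through an exact identity that exchanges the unseen test point with the unlabelled points.

We then strengthen the regularizer until it is also rate-optimal, and prove a matching limit on the improvement. On a spherical target, with $m\ge5$ unlabelled points, the largest fraction of the ERM error that a universal regularizer can remove throughout a ball of squared radius $R$ is of order

$$\frac{m\wedge d}{m\wedge d+\sqrt d+R}.$$

All theorems are finite-sample statements, and none assumes that the domains overlap.

## 2 Related Work

**Domain Adaptation.** Ben-David & Urner (2012) and Hanneke & Kpotufe (2019) study the worst-case value of unlabelled target data, and Dong et al. (2025) study UDA under a prior. For well-specified models, Ge et al. (2024) show that source-only maximum likelihood is minimax optimal up to constants. This leaves open whether it can be improved on every instance.

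Lei et al. (2021), Pathak et al. (2024), Wang (2023) and Weill & Wang (2026) obtain target-dependent rates for parameters of bounded norm. Their guarantees do not give domination of ERM for all parameters. Krijthe & Loog (2017) guarantee no degradation on the observed labelled and unlabelled points, while our guarantee concerns the target population. Chen & Mukherjee (2026) prevent negative transfer using target labels. The penalty we build on is due to Wang & Mao (2023) and is related to the Projection Norm of Yu et al. (2022).

**Shrinkage Estimation.** The usual estimator of a Gaussian mean is admissible exactly in dimensions one and two (Blyth, 1951; Stein, 1956; James & Stein, 1961). Berger (1976) improves it under any *known* positive definite quadratic loss. Brown (1975) shows that a single improvement can serve only a restricted family of losses. In regression, Baranchik (1973) treats Gaussian inputs without shift, and Kobayashi & Komaki (2008) let the shrinkage depend on the future inputs. To our knowledge, no earlier result gives exact domination when the loss is defined by an arbitrary unknown distribution seen only through a finite sample.

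**Volume Sampling.** Squared-volume weights are known to produce exact formulas for expected projections and inverses (Deshpande et al., 2006; Dereziński et al., 2022). The first identity in Lemma A.2 is of this kind. Its use for shrinkage appears to be new.

## 3 Preliminary

Let $d\ge3$. We condition on source inputs $x_1,\dots,x_n\in\mathbb R^d$ for which $\Sigma=\sum_i x_ix_i^\top$ is invertible.

**Assumption 1 (Shared linear model).** In both domains $Y=\langle w^*,X\rangle+\sigma\varepsilon$, with independent standard Gaussian noise and known $\sigma$. The loss is the squared error.

**Assumption 2 (Bounded inputs).** Target inputs satisfy $\|\Sigma^{-1/2}x\|\le L$ for a known $L$.

Let $\hat w$ be the ERM solution and $w_0$ a fixed initialization. We standardize by

$$\theta=\frac{\Sigma^{1/2}(w^*-w_0)}{\sigma},\qquad Z=\frac{\Sigma^{1/2}(\hat w-w_0)}{\sigma},\qquad u=\frac{\Sigma^{-1/2}x}{L}.$$

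Then $Z=\theta+\xi$ with $\xi\sim\mathcal N(0,I)$, and a target domain is a distribution $Q$ on the unit ball. The source residuals are independent of $Z$ and their law does not involve $\theta$, so they count as internal randomness.

An algorithm is thus a randomized map from $Z$ and i.i.d. points $u_1,\dots,u_m\sim Q$ to a standardized weight $W\in\mathbb R^d$. Its expected excess target risk, divided by $\sigma^2L^2$, is

$$\mathcal E(\theta,Q)=\mathbb E\,(W-\theta)^\top M(W-\theta),\qquad M=\mathbb E_Q\,uu^\top .$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M$. ERM outputs $W=Z$ and has risk $\tau=\operatorname{tr}M$.

**Definition 3.1 (Universal regularizer).** An algorithm is *safe* if $\mathcal E(\theta,Q)\le\tau$ for every $\theta\in\mathbb R^d$ and every $Q$ on the unit ball. It is a *universal regularizer* if it is safe and the inequality is sometimes strict.

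**Definition 3.2 (Volume).** Let $\operatorname{vol}^2(u_1,\dots,u_k)=\det(\langle u_i,u_j\rangle)_{i,j\le k}$, and let $\Pi$ be the orthogonal projection onto the span of these vectors. Define

$$A(u_1,\dots,u_k)=\operatorname{vol}^2(u_1,\dots,u_k)\,(I-\Pi),\qquad D_k=\mathbb E\operatorname{vol}^2(u_1,\dots,u_k).$$

Note that $D_k>0$ exactly when $\operatorname{rank}M\ge k$. Matrix norms are operator norms, and $c,C$ denote positive absolute constants.

## 4 Constraints on Safe Algorithms

We first show how little freedom a safe algorithm has.

**Theorem 4.1.** *Every safe algorithm has the following properties, with equalities holding almost surely.*

1. *If $\operatorname{rank}M\le2$, then $M(W-Z)=0$, and hence $\mathcal E=\tau$.*
2. *If $m\le1$, then $W=Z$.*
3. *If $m=2$, then $\langle u_j,W\rangle=\langle u_j,Z\rangle$ for $j=1,2$. If also $u_1,u_2$ are collinear, then $W=Z$.*
4. *If $\mathcal E\le\tau$ also holds for all $\theta$ and all finitely supported $Q$ on $\mathbb R^d$, then $W=Z$, whatever the value of $m$.*

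By part 2, weight decay, early stopping and every other source-only departure from ERM must hurt on some instance. Part 4 shows that Assumption 2 cannot simply be dropped. For the gradient penalty we can say more.

**Proposition 4.1.** *Add to the source empirical risk any fixed nonnegative combination of squared norms of per-example or mini-batch gradients. The minimizer satisfies $\mathcal E(\theta,Q)\ge\tau$ for every $\theta$ and $Q$.*

**Remark 4.1.** This does not contradict the gains that Wang & Mao (2023) observe on deep networks. It shows that those gains depend on the model and the domains.

## 5 Universal Regularizers and Their Optimality

### 5.1 The Volume-Weighted Pseudo-Label Penalty

Label $u_1,\dots,u_k$ by the ERM model. Among models fitting these pseudo labels, the one closest to the initialization in standardized coordinates is $\widetilde W=\Pi Z$. Consider

$$W=\arg\min_w\ \|w-Z\|^2+\frac{\alpha}{1-\alpha}\|w-\widetilde W\|^2,\qquad \alpha=\frac{k-1}{3}\cdot\frac{\operatorname{vol}^2(u_1,\dots,u_k)}{k+\|Z\|^2}.\tag{1}$$

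The first term is the source empirical risk, up to scaling and an additive constant.

**Theorem 5.1.** *Let $2\le k\le m$. For every $\theta$ and $Q$, algorithm (1) satisfies*

$$\mathcal E(\theta,Q)\le\tau-\frac{(k-1)^2}{3(k+1)}\cdot\frac{D_{k+1}}{k+d+\|\theta\|^2}.$$

Together with Theorem 4.1, this shows that **a universal regularizer exists if and only if $m\ge2$**. With $k=2$ the improvement is strict for every $\theta$ and every target of rank at least three. These are exactly the targets on which any safe improvement is possible.

**Remark 5.1.** The algorithm shrinks the directions that the unlabelled points miss. The volume weight makes this equivalent, to first order and on average, to shrinking equally in all directions spanned by the unlabelled points and the test point. Two unlabelled points and one test point supply the three dimensions that Stein's phenomenon needs.

### 5.2 Safety with Optimal Rates

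The gain in Theorem 5.1 can be small. Further unlabelled data let us increase the shrinkage. For $m\ge5$, form five disjoint batches $\mathcal B_1,\dots,\mathcal B_5$ of size $b=\lfloor m/5\rfloor$, and set

$$\bar A=\frac1{b^2}\sum_{i\in\mathcal B_1,\,j\in\mathcal B_2}A(u_i,u_j),\qquad y_l=\frac{b}{2+\sum_{i\in\mathcal B_l}\|u_i\|^2},\qquad G=y_3y_4\bar A .$$

The last batch determines the strength. For a large absolute constant $K$, let

$$S=\sum_{i\in\mathcal B_5}u_iu_i^\top,\qquad \hat r=1+\frac{\operatorname{tr}S}{1+\|S\|},\qquad a=\frac{\hat r}{\hat r+K^2\sqrt d},\qquad s_0=\frac{K}{\hat r+K^2\sqrt d}.$$

The output is

$$W=Z-a\,h(Z)\,GZ,\qquad h(z)=\frac1{s_0}\int_0^{s_0}(1-s)^{-d/2-1}\exp\Big(-\frac{s\|z\|^2}{2(1-s)}\Big)ds.\tag{2}$$

Let $r=b\tau/(1+\mathbb E\|S\|)$. This is the effective rank of the target as seen at sample size $m$.

**Theorem 5.2.** *For every $\theta$ and $Q$ with $\tau>0$, algorithm (2) satisfies both*

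$$\mathcal E\le\tau-\frac{c\,D_3}{(\tau+1/m)^2}\cdot\frac{r}{r+\sqrt d+\|\theta\|^2}\qquad\text{and}\qquad \mathcal E\le C\tau\,\frac{\sqrt d+\|\theta\|^2}{r}.$$

The first bound gives exact safety. The second shows that the risk can fall by an arbitrarily large factor. Leaving the dominant target directions untouched gives optimal rates.

**Corollary 5.1.** *Let $m\ge10$, and let $k$ be an integer with $\sqrt d\le k<d$. There is a safe algorithm such that, for every $Q$,*

$$\sup_{\|\theta\|^2\le k}\mathcal E(\theta,Q)\le C\Big(\sum_{i\le k}\lambda_i+\frac{k\log(dm)}{m}\Big).$$

*Every algorithm, even an unsafe one that knows $Q$, has worst-case risk at least $c\sum_{i\le k}\lambda_i$ on this ball.*

Once $m$ is large enough, safety thus costs only a constant factor. If $\theta$ lies outside the ball, the algorithm is still no worse than ERM.

### 5.3 How Much Can Be Gained Safely

The terms $\sqrt d$ and $\|\theta\|^2$ in Theorem 5.2 are unavoidable. A safe algorithm must allow for rare subpopulations that its sample has missed.

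**Theorem 5.3.** *Let $Q_0$ be uniform on the unit sphere, so that $\tau=1$. Every safe algorithm satisfies $1-\mathcal E(\theta,Q_0)\le Cm/\sqrt d$ at every $\theta$. Moreover, for $m\ge5$ and $R\ge0$,*

$$\sup_{\text{safe algorithms}}\ \inf_{\|\theta\|^2\le R}\big(1-\mathcal E(\theta,Q_0)\big)\ \asymp\ \frac{m\wedge d}{m\wedge d+\sqrt d+R}.$$

*Algorithm (2) attains this order for all $R$ simultaneously.*

**Remark 5.2.** There are therefore two thresholds. Safe improvement becomes possible at $m=2$. On $Q_0$ it is negligible while $m\ll\sqrt d$. For $m\gg\sqrt d$ and $d\to\infty$, algorithm (2) removes almost all of the ERM error whenever $\|\theta\|^2\ll m\wedge d$.

## 6 Conclusion

For linear prediction, unlabelled target data are what make universal regularization possible. Two points are necessary and sufficient, a weighted pseudo-label penalty achieves it, and exact safety is compatible with optimal rates. Our results require a well-specified model, a full-rank source design and Gaussian noise of known variance. They do not cover learned representations or conditional shift. The constants in Theorem 5.2 are not optimized, and we report no experiments.

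# Appendix

## A Useful Lemmas

The first lemma is classical. We include a proof by Blyth's method.

**Lemma A.1.** *Let $Z=\theta+\xi\sim\mathcal N(\theta,I_j)$ with $j\le2$, let $P\succ0$, and write $\|x\|_P^2=x^\top Px$. If a randomized estimator $Z+v$ satisfies $\mathbb E\|Z+v-\theta\|_P^2\le\operatorname{tr}P$ for all $\theta$, then $v=0$ almost surely.*

*Proof.* The hypothesis reads $\mathbb E\|v\|_P^2\le-2\,\mathbb E\,v^\top P\xi$. Integrate it against $\chi(\theta)^2$, where $\chi$ is Lipschitz with compact support. Integration by parts in $\theta$ turns the right side into $4\int\chi\,\mathbb E_\theta[v]^\top P\nabla\chi$. By Cauchy–Schwarz,

$$\int\chi^2\,\mathbb E_\theta\|v\|_P^2\le16\|P\|\int\|\nabla\chi\|^2 .$$

Take $\chi=1$ on the unit ball and $\chi=(1-\log\|\theta\|/\log t)_+$ outside it. For $j\le2$ the right side tends to zero as $t\to\infty$. So $\mathbb E_\theta\|v\|_P^2=0$ for some $\theta$. The laws of $Z$ are mutually absolutely continuous, so this holds for all $\theta$. ∎

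**Lemma A.2 (Volume identity).** *Let $A=A(u_1,\dots,u_k)$. Then $\mathbb E[MA]$ is symmetric positive semidefinite, and*

$$\operatorname{tr}\mathbb E[MA]=D_{k+1},\qquad \|\mathbb E[MA]\|\le\frac{D_{k+1}}{k+1},\qquad \|\mathbb E[AMA]\|\le\frac{3D_{k+1}}{k+1}.$$

*Proof.* Draw a further point $u_0\sim Q$. Let $\nu$ and $\Pi^+$ be the squared volume and the projection associated with $u_0,\dots,u_k$. Let $A_i$ be built from all these points except $u_i$.

If the points are linearly dependent, then $A_iu_i=0$ for every $i$. Otherwise the base-times-height formula gives $A_iu_i=\nu u_i^*$, where $(u_i^*)$ is the dual basis of $(u_i)$ in their span. It satisfies $\sum_iu_iu_i^{*\top}=\Pi^+$ and $\sum_iu_i^*u_i^{*\top}=(\sum_iu_iu_i^\top)^\dagger$. By exchangeability,

$$\mathbb E[MA]=\mathbb E[u_0(A_0u_0)^\top]=\frac{\mathbb E[\nu\,\Pi^+]}{k+1},\qquad \mathbb E[AMA]=\frac{\mathbb E\big[\nu^2(\sum_iu_iu_i^\top)^\dagger\big]}{k+1}.$$

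The first formula gives the claims about $\mathbb E[MA]$. When $\nu>0$, the number $\nu\|(\sum_iu_iu_i^\top)^\dagger\|$ is the product of the $k$ largest eigenvalues of $\sum_iu_iu_i^\top$. Their sum is at most $k+1$, so their product is at most $(1+1/k)^k<3$. ∎

**Lemma A.3.** *Fix $s_0\in(0,1)$ and let $h$ be as in (2). Put $R=\|\theta\|^2$, $H=s_0^{-1}\int_0^{s_0}e^{-sR/2}ds$ and $\kappa=(1-s_0^2)^{-d/2}(1-s_0)^{-4}$. For symmetric positive semidefinite $B,N$,*

$$\mathbb E[h(Z)\,\xi^\top BZ]\ge H(\operatorname{tr}B-2\|B\|),\qquad \mathbb E[h(Z)^2Z^\top NZ]\le\kappa H^2(\operatorname{tr}N+R\|N\|).$$

*Proof.* Let $h_s(z)=(1-s)^{-d/2}\exp\big(-s\|z\|^2/(2(1-s))\big)$. Completing the square shows that $h_s$ times the density of $\mathcal N(\theta,I)$ equals $e^{-sR/2}$ times the density of $\mathcal N((1-s)\theta,(1-s)I)$. Hence

$$\mathbb E[h_s\,\xi^\top BZ]=(1-s)e^{-sR/2}\big(\operatorname{tr}B-s\,\theta^\top B\theta\big).$$

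The first claim follows from $\int_0^{s_0}sRe^{-sR/2}ds\le2\int_0^{s_0}e^{-sR/2}ds$.

Next, $h_sh_{s'}=(1-ss')^{-d/2}h_{s''}$, where

$$s''=\frac{s+s'-2ss'}{1-ss'}\ge(1-s_0)(s+s').$$

The same change of measure gives $\mathbb E[h_{s''}Z^\top NZ]\le e^{-s''R/2}(\operatorname{tr}N+R\|N\|)$. Integrate over $s$ and $s'$, using $(1-s)^{-1}\le(1-s_0)^{-1}$ and $s_0^{-1}\int_0^{s_0}e^{-(1-s_0)sR/2}ds\le H/(1-s_0)$. ∎

**Lemma A.4.** *Let $\delta=\min\{1,(\lambda_1+1/b)/\tau\}$. Let $F\ge0$ be increasing with $F(2x)\le2F(x)$. Then*

$$\delta\,\mathbb E[\hat rF(\hat r)]\le9\,\mathbb EF(\hat r),\qquad \mathbb E[1/\hat r]\le6/r.$$

*Proof.* Draw a further point $u_0$. Put $S^+=S+u_0u_0^\top$ and $r^+=1+\operatorname{tr}S^+/\max\{1,\|S^+\|\}$. Then $\hat r\le r^+\le2\hat r$, and $r^+$ is symmetric in the $b+1$ points. With $e$ a top unit eigenvector of $M$,

$$\begin{aligned}
\Big(\lambda_1+\frac1{b+1}\Big)\mathbb E[(\hat r-1)F(\hat r)]
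&\le\mathbb E\Big[\Big(\langle e,u_0\rangle^2+\frac1{b+1}\Big)(r^+-1)F(r^+)\Big]\\
&=\frac{\mathbb E[(e^\top S^+e+1)(r^+-1)F(r^+)]}{b+1}\\
&\le\frac{2\,\mathbb E[\operatorname{tr}S^+\,F(r^+)]}{b+1}
=2\,\mathbb E[\|u_0\|^2F(r^+)]\le4\tau\,\mathbb EF(\hat r).
\end{aligned}$$

The first claim follows since $1/b\le2/(b+1)$ and $\delta\le1$.

If $\operatorname{tr}S\ge b\tau/2$, then $1/\hat r\le2(1+\|S\|)/(b\tau)$. By Chebyshev's inequality, the complementary event has probability at most $4/(b\tau)\le4/r$, and $1/\hat r\le1$ always. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 4.1

For part 1, let $V$ be the range of $M$, and fix the component of $\theta$ orthogonal to $V$. The projection of $W$ on $V$ is a randomized estimator of $\theta_V$ from $Z_V$. Lemma A.1 shows that it equals $Z_V$.

For parts 2 and 3, fix a value $(u_1,\dots,u_m)$ of the sample. Take any $u$ in the unit ball such that $u,u_1,\dots,u_m$ span at most two dimensions, and let $Q$ be uniform on these points. The fixed sample has positive probability, so part 1 gives $\langle u,W-Z\rangle=0$ on it. If the sample spans at most one dimension, let $u$ run over a basis. If $m=2$, take $u=u_1$ and $u=u_2$.

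For part 4, fix a finitely supported $Q_0$ and a unit vector $u$. Let $Q=(1-\epsilon)Q_0+\epsilon\,\delta_{u/\epsilon}$. Then

$$\epsilon\,\mathcal E(\theta,Q)\ge(1-\epsilon)^m\,\mathbb E_{Q_0}\langle u,W-\theta\rangle^2,$$

while $\epsilon\tau\to1$ as $\epsilon\to0$. Thus $\mathbb E_{Q_0}\langle u,W-\theta\rangle^2\le1$ for all $\theta$. Lemma A.1 gives $\langle u,W-Z\rangle=0$, and $u$ and $Q_0$ were arbitrary. ∎

### B.2 Proof of Proposition 4.1

Each gradient is a linear function of the residual vector $Y-Xw$. The objective is therefore $(Y-Xw)^\top\Omega(Y-Xw)$ for some $\Omega\succ0$ that does not depend on the labels. Its minimizer is linear and unbiased. By the Gauss–Markov theorem, its covariance dominates that of ERM. ∎

## C Omitted Proofs in Section 5

### C.1 Proof of Theorem 5.1

The minimizer in (1) is $W=Z-qAZ/(k+\|Z\|^2)$, where $q=(k-1)/3$. Put $B=\mathbb E[MA]$ and $N=\mathbb E[AMA]$. Since $A$ is independent of $Z$, Gaussian integration by parts gives

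$$\tau-\mathcal E=\mathbb E\left[\frac{2q\operatorname{tr}B}{k+\|Z\|^2}-\frac{4q\,Z^\top BZ+q^2Z^\top NZ}{(k+\|Z\|^2)^2}\right].$$

By Lemma A.2, this is at least

$$\frac{D_{k+1}}{k+1}\big(2q(k-1)-3q^2\big)\,\mathbb E\frac1{k+\|Z\|^2}.$$

Substitute the value of $q$ and apply Jensen's inequality. ∎

### C.2 Proof of Theorem 5.2

The proof is valid in every dimension $d\ge1$. Write $R=\|\theta\|^2$, and take $\delta$ from Lemma A.4.

**Moments of $G$.** Expanding the Gram determinant gives

$$D_3=\tau^3-3\tau\operatorname{tr}M^2+2\operatorname{tr}M^3\ge\tau^2(\tau-3\lambda_1).\tag{3}$$

Considering $\lambda_1\le\tau/4$ and $\lambda_1>\tau/4$ separately, we obtain $\min\{D_3,\lambda_1\tau^2\}\le4\delta D_3$.

Let $t_l$ be the mean of $\|u_i\|^2$ over $\mathcal B_l$. Then $0\preceq\bar A\preceq t_1t_2I$. By this bound and Lemma A.2, $\mathbb E[M\bar A]$ is symmetric positive semidefinite, with trace $D_3$ and norm at most $\min\{D_3/3,\lambda_1\tau^2\}$.

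We have $\mathbb Et_l^2\le\tau(\tau+1/b)$. Also, given one point from each of the first two batches, the conditional mean of $t_1t_2$ is at most $(\tau+1/b)^2$. Therefore

$$\operatorname{tr}\mathbb E[\bar AM\bar A]\le\mathbb E[t_1t_2\operatorname{tr}(M\bar A)]\le(\tau+1/b)^2D_3,\qquad \|\mathbb E[\bar AM\bar A]\|\le\lambda_1\tau^2(\tau+1/b)^2 .$$

Jensen's inequality gives $\mathbb Ey_l\ge1/(\tau+2/b)$. Clearly $y_l\le b/2$. By convexity, replacing each $\|u_i\|^2$ by a Bernoulli variable of mean $\tau$ can only increase $\mathbb Ey_l^2$. So with $X\sim\mathrm{Bin}(b,\tau)$,

$$\mathbb Ey_l^2\le\mathbb E\frac{b^2}{(X+1)(X+2)}\le\frac1{\tau^2}.$$

It follows that

$$(\tau+1/b)\,\frac{\mathbb Ey_l^2}{\mathbb Ey_l}\le\Big(1+\min\Big\{\frac{b\tau}{2},\frac{2}{b\tau}\Big\}\Big)^2\le(1+2\delta)^2 .$$

Now let $B=\mathbb E[MG]$, $N=\mathbb E[GMG]$, $g=\operatorname{tr}B$ and $\beta=\min\{1/3,4\delta\}$. Independence of the batches yields

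$$g\ge\frac{D_3}{(\tau+2/b)^2},\qquad \|B\|\le\beta g,\qquad \operatorname{tr}N\le(1+2\delta)^4g,\qquad \|N\|\le4\delta(1+2\delta)^4g.\tag{4}$$

**The risk.** Condition on $\mathcal B_5$, apply Lemma A.3, and put $p=aH\in(0,1]$. This gives

$$\tau-\mathcal E\ge g\,\mathbb E[pJ],\qquad J=2-4\beta-\kappa(1+2\delta)^4\,p\,(1+4\delta R).\tag{5}$$

Since $s_0\le1/(K\sqrt d)$, we have $\kappa\le1+C\sqrt d\,s_0\le1.1$ for large $K$.

With $x=s_0R/2$, we have $H=(1-e^{-x})/x$, which lies between $1/(1+x)$ and $2/(1+x)$. Define $F(t)=t/(t+K^2\sqrt d+KR/2)$. Then

$$F(\hat r)\le p\le2F(\hat r),\qquad p(1+R)\le4\hat r/K.\tag{6}$$

**The first bound.** If $\delta\le1/100$, then $J\ge1/2-5\delta pR$. Otherwise we use $2-4\beta\ge2/3$, $\kappa(1+2\delta)^4\le90$ and $1+4\delta R\le100\delta(1+R)$. In both cases,

$$J\ge\tfrac12-9000\,\delta\,p\,(1+R).$$

By (6) and Lemma A.4,

$$\delta\,\mathbb E[p^2(1+R)]\le\frac8K\,\delta\,\mathbb E[\hat rF(\hat r)]\le\frac{72}K\,\mathbb EF(\hat r).$$

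Fix $K$ large enough. Then (5) gives $\tau-\mathcal E\ge g\,\mathbb EF(\hat r)/4$. Since $F(\hat r)$ is a convex decreasing function of $1/\hat r$, Jensen's inequality and Lemma A.4 give $\mathbb EF(\hat r)\ge cr/(r+\sqrt d+R)$. The first bound now follows from (4).

**The second bound.** Let $\eta=(\sqrt d+R)/r$. As $\mathcal E\le\tau$, we may assume that $\eta$ is below a small constant. From $\mathbb E\|S\|\ge b\lambda_1$ we get $(1+R)(\lambda_1+1/b)/\tau\le\eta$. Hence (3) and (4) give $g\ge\tau(1-C\eta)$. Using $2p-p^2\ge p\ge F(\hat r)$ and $s_0\le K/\hat r$,

$$pJ\ge2p-p^2-C(\eta+\sqrt d\,s_0)\ge1-C\eta-C\,\frac{\sqrt d+R}{\hat r}.$$

By Lemma A.4, $\mathbb E[pJ]\ge1-C\eta$. Then (5) gives $\mathcal E\le C\eta\tau$. ∎

### C.3 Proof of Corollary 5.1

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Suppose independent positive semidefinite $d\times d$ matrices have norms at most $\ell$ and their expectations sum to $I$. Then their sum lies between $I/2$ and $2I$, except with probability at most $2de^{-1/(8\ell)}$.

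Let $\hat M$ be the empirical second moment of $m'$ points, and put $\gamma=16\log(2dm)/m'$. For $\gamma\le1$, apply the inequality to the matrices $(M+\gamma I)^{-1/2}(u_iu_i^\top+\gamma I)(M+\gamma I)^{-1/2}/m'$. With probability at least $1-1/m$,

$$\tfrac12(M+\gamma I)\preceq\hat M+\gamma I\preceq2(M+\gamma I).\tag{7}$$

For $\gamma>1$, (7) holds surely.

Use $m'=\lfloor m/2\rfloor$ points to form $\hat M$. Let $V$ be the orthogonal complement of its top $k$ eigenvectors, and let $M_V$ be the compression of $M$ to $V$. By (7),

$$\mathbb E\|M_V\|\le4\lambda_{k+1}+C\log(dm)/m .$$

Keep $Z$ unchanged on $V^\perp$. On $V$, run algorithm (2) with $Z_V$ and the projections of the remaining points. Given $V$, the noise $\xi_{V^\perp}$ is centred and independent of this second part. The conditional risk therefore equals $\operatorname{tr}M_{V^\perp}$ plus the risk of the problem in $V$. The latter is at most $\operatorname{tr}M_V$, which proves safety.

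For $\|\theta\|^2\le k$, Theorem 5.2 also bounds the risk in $V$ by $Ck(1+\mathbb E\|S\|)/b$. By (7) applied to the fifth batch, this is at most $Ck(\|M_V\|+\log(dm)/m)$. Both $\operatorname{tr}M_{V^\perp}$ and $k\lambda_{k+1}$ are at most $\sum_{i\le k}\lambda_i$, which gives the upper bound.

For the lower bound, give $\theta$ independent uniform signs along the top $k$ eigenvectors of $M$ and zeros elsewhere. The Bayes risk is $c_0\sum_{i\le k}\lambda_i$, where $c_0>0$ is the Bayes risk of estimating one sign in standard Gaussian noise. ∎

### C.4 Proof of Theorem 5.3

**Achievability.** For $Q_0$, we have $D_3=(1-1/d)(1-2/d)\ge2/9$. Realize the points of $\mathcal B_5$ as the directions of the rows of a $b\times d$ standard Gaussian matrix $\Gamma$. Averaging over the row lengths and using Jensen's inequality gives $d\,\mathbb E\|S\|\le\mathbb E\|\Gamma\|^2\le C(b+d)$. Hence $r\ge c(m\wedge d)$, and Theorem 5.2 applies.

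**A prior with rare subpopulations.** Fix a safe algorithm. By Theorem 4.1 we may assume $m\ge1$. Write $v=W-Z$ and $\Delta(\theta)=1-\mathcal E(\theta,Q_0)\in[0,1]$.

Fix $\ell>0$. For $j\ge1$, let $\ell_j^2=2^{-j}\ell^2$ and $\epsilon_j=4^{-j}/m$. Independently draw $\gamma_j\sim\mathcal N(0,I)$ and $t_j$ with density $f(t)=\cos^2(\pi(t-2)/2)$ on $[1,3]$. This density has Fisher information $\pi^2$. Define

$$\rho_j=\frac{t_j^2\ell_j^2}{d},\qquad w_j=\sqrt{\rho_j}\,\gamma_j,\qquad e_j=\frac{\gamma_j}{\|\gamma_j\|},$$

$$\theta=\sum_jw_j,\qquad Q=\Big(1-\sum_j\epsilon_j\Big)Q_0+\sum_j\epsilon_j\delta_{e_j}.$$

Given $(t_j)$, we have $\theta\sim\mathcal N(0,\rho I)$ with $\rho=\sum_j\rho_j\in[\ell^2/d,\,9\ell^2/d]$.

Generate each unlabelled point by first drawing the index of its mixture component. Let $E_j$ be the event that $j$ is the first atom whose index is never drawn. The events $E_1,E_2,\dots$ partition the sample space, and a union bound gives

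$$\mathbb P(E_j)\le\prod_{i<j}m\epsilon_i=2^{-j(j-1)}.$$

Let $E_0$ be the event that no atom is drawn. Then $\mathbb P(E_0)\ge2/3$.

Put $X_j^2=\mathbb E\langle e_j,v\rangle^2$. Safety and $M\succeq 2I/(3d)$ imply $\mathbb E\|v\|^2<\infty$. Averaging the safety inequality over the prior gives

$$\sum_j\epsilon_jX_j^2\le2\sum_j\epsilon_j\big|\mathbb E\langle e_j,v\rangle\langle e_j,\xi\rangle\big|+\frac2d\big|\mathbb E\langle v,\xi\rangle\big|.\tag{8}$$

**The first term of (8).** Condition on everything except $t_j$ and $\zeta=\langle e_j,\xi\rangle$. The algorithm sees these two variables only through $\omega t_j+\zeta$, where $\omega=\ell_j\|\gamma_j\|/\sqrt d$. Integration by parts shows that $\zeta$ and $-f'(t_j)/(\omega f(t_j))$ have the same conditional mean given this sum. Since $\mathbb E\|\gamma_j\|^{-2}=1/(d-2)$, Cauchy–Schwarz gives

$$\big|\mathbb E\langle e_j,v\rangle\langle e_j,\xi\rangle\big|\le\pi\sqrt{\frac d{d-2}}\,\frac{X_j}{\ell_j}\le\frac{6X_j}{\ell_j}.\tag{9}$$

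**The second term of (8).** Let $E$ be an event determined by the component indices, on which atom $j$ is not drawn. On $E$, the algorithm sees $w_j$ and $\xi$ only through their sum. Given this sum and the scales $(t_i)$, the conditional mean of $\xi$ equals that of $w_j/\rho_j$. So for any function $\Psi$ of $Z$ and $(t_i)$ with finite fourth moment,

$$\frac1d\big|\mathbb E[\mathbb 1_E\Psi\langle v,\xi\rangle]\big|=\left|\mathbb E\Big[\mathbb 1_E\Psi\langle v,e_j\rangle\frac{\|\gamma_j\|}{t_j\ell_j\sqrt d}\Big]\right|\le\frac{X_j}{\ell_j}\Big(\mathbb E\Big[\mathbb 1_E\Psi^2\frac{\|\gamma_j\|^2}{d}\Big]\Big)^{1/2}.\tag{10}$$

For $\Psi=1$, the right side equals $X_j\sqrt{\mathbb P(E)}/\ell_j$.

Insert (9) in (8), and use (10) on each $E_j$. Cauchy–Schwarz then gives

$$\sum_j\epsilon_jX_j^2\le4\sum_j\frac{\big(6\epsilon_j+\sqrt{\mathbb P(E_j)}\big)^2}{\epsilon_j\ell_j^2}\le\frac{Cm}{\ell^2}.$$

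In particular,

$$X_1/\ell_1\le Cm/\ell^2.\tag{11}$$

**The gain on a ball.** Given $E_0$, the unlabelled sample is i.i.d. from $Q_0$ and independent of $\theta$. By (10) and (11),

$$\mathbb E\Delta(\theta)\le-\frac2d\,\mathbb E[\langle v,\xi\rangle\mid E_0]\le\frac{Cm}{\ell^2}.$$

Given the scales, the Bayes risk on $Q_0$ is $\rho/(1+\rho)$. So we also have $\mathbb E\Delta(\theta)\le d/\ell^2$.

For $R>0$, take $\ell^2=R/18$. Markov's inequality gives $\mathbb P(\|\theta\|^2\le R)\ge1/2$. Since $\Delta\ge0$,

$$\inf_{\|\theta\|^2\le R}\Delta(\theta)\le\frac{C\,(m\wedge d)}{R}.\tag{12}$$

**The gain at a point.** Take $\ell^2=\sqrt d$. Let $\Lambda(Z)$ be the density ratio of $\mathcal N(0,I)$ to $\mathcal N(0,(1+\rho)I)$. Given the scales,

$$\mathbb E\Lambda^4=(1+\rho)^{2d}(1+4\rho)^{-d/2}\le e^{4d\rho^2}\le C.$$

On $E_0$, the conditional mean of $\xi$ given the data and the scales is $Z/(1+\rho)$. Changing measure from $\theta=0$ to the prior therefore gives

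$$\Delta(0)\le-\frac2d\,\mathbb E[\Lambda\langle v,Z\rangle\mid E_0]=-\frac2d\,\mathbb E[(1+\rho)\Lambda\langle v,\xi\rangle\mid E_0].$$

Apply (10) with $\Psi=(1+\rho)\Lambda$ and $j=1$, using $\mathbb E\|\gamma_1\|^4\le3d^2$. Then (11) gives $\Delta(0)\le Cm/\sqrt d$. A translate of a safe algorithm is safe, so the same bound holds at every $\theta$.

Combining this with (12) and $\Delta\le1$,

$$\inf_{\|\theta\|^2\le R}\Delta(\theta)\le C\min\Big\{1,\frac m{\sqrt d},\frac{m\wedge d}R\Big\}\le\frac{3C\,(m\wedge d)}{m\wedge d+\sqrt d+R}.\qquad∎$$
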